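# An elementary proof of the Martimort–Stole conditions for non-smooth, linear-state optimal control

Claude

*Autonomous unpublished manuscript*

This note gives a short, direct proof of the theorem of Martimort and Stole (2014) that characterizes the solutions of program (P):

$$\text{Maximize } \Lambda(x) \equiv \int_0^1 \big(S(t,\dot x(t)) - x(t)f(t)\big)\,dt$$
$$\text{over } x\in W^{1,1}([0,1],\mathbb R) \text{ with } x(t)\ge 0 \text{ for all } t\in[0,1].$$

An arc that is absolutely continuous and non-negative is called **admissible**.

The data are as follows. The function $f$ is a probability density on $[0,1]$ with distribution function $F$. The function $S:[0,1]\times\mathbb R\to[-\infty,\infty)$ is bounded above[^1] and $\mathcal L\times\mathcal B$-measurable, where $\mathcal L$ and $\mathcal B$ are the Lebesgue and Borel $\sigma$-algebras. As usual, the value of (P) is taken to be finite, that is, $\Lambda(x)>-\infty$ for some admissible $x$.

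**Theorem 1.** *An admissible arc $\bar x$ solves (P) if and only if some Borel probability measure $\mu$ on $[0,1]$, with $M(t)\equiv\mu([0,t))$, satisfies*

$$\int_{[0,1]}\bar x\,d\mu=0, \tag{1}$$

$$\dot{\bar x}(t)\in\arg\max_{v\in\mathbb R}\ S(t,v)+(F(t)-M(t))\,v\quad\text{for a.e. } t\in[0,1]. \tag{2}$$

*If, in addition,*

$$y(t,\alpha)\equiv\arg\max_{v\in\mathbb R}\ S(t,v)+(F(t)-\alpha)\,v$$

*is single-valued and continuous on $[0,1]^2$, then every solution of (P) is continuously differentiable.*

**Remarks:**

- This is Theorem .1 of Martimort and Stole (2014), which extends Theorem 1 of Jullien (2000) beyond smooth $S$. Martimort and Stole (2022) apply the conditions to contract theory. The 2014 statement also assumes that $S(t,\cdot)$ is upper semicontinuous and that $f$ is positive and bounded. These assumptions are not needed here. Since $S$ may equal $-\infty$, constraints $\dot x(t)\in\mathcal Q(t)$ with measurable graph are covered too.

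- The original proof obtains necessity from the non-smooth maximum principle of Vinter and Zheng (1998), by a calculation with limiting normal cones. The proof below writes the multiplier down, in formula (5), and verifies it with one variation. It uses no maximum principle, subdifferential, convexification or separation theorem.

- The variation is of a classical kind. Raising the velocity on one small set and lowering it on another goes back to du Bois-Reymond and Weierstrass. For finitely many integral constraints, pointwise multiplier rules without concavity are found in Aumann and Perles (1965) and Wagner and Stone (1974). Marcelli (2002) treats discontinuous integrands with fixed endpoints, and Rockafellar (1972) treats state constraints in convex problems. To my knowledge, formula (5) and the resulting proof of necessity are new. The sufficiency proof is the standard Lagrangian argument. The idea of the smoothness proof is taken from Martimort and Stole.

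- Finiteness of the value is implicit in the original, since it is a hypothesis of the Vinter–Zheng theorem, and it cannot be dropped. If $S(t,v)=-v^2-1/t$ for $t>0$, all admissible arcs tie at $-\infty$, while (2) forces $|\dot{\bar x}|\le 1/2$.

## Proof of Theorem 1

**Overview.** Let $a(t)$ be the most one would pay per unit for extra velocity at date $t$, and $b(t)$ the least one would accept per unit to give velocity up. Condition (2) asks for a price $M$ between $a$ and $b$. Moving velocity to an earlier date raises the arc, so it is always feasible. Moving a little velocity to a later date is feasible if no zero of $\bar x$ is crossed. At an optimum neither move is profitable. We therefore take as the price at $t$ the highest bid made before the next zero of $\bar x$. Sufficiency and smoothness then take a paragraph each.

**Measurable selection.** Beyond basic Lebesgue theory, the proof uses only the projection and selection theorem of von Neumann and Aumann (Castaing and Valadier (1977), Theorems III.22 and III.23).

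**Theorem 2.** *If $\Gamma\subseteq\mathbb R\times\mathbb R$ is $\mathcal L\times\mathcal B$-measurable, then $E=\{t \mid (t,w)\in\Gamma\text{ for some }w\}$ is Lebesgue measurable, and there is a Lebesgue measurable $w:E\to\mathbb R$ with $(t,w(t))\in\Gamma$ for all $t\in E$.*

Its only role is to choose improving velocities measurably. When $S(t,\cdot)$ is real-valued and continuous, one can instead take the first improving rational in a fixed enumeration.[^2]

**Necessity.** Let $\bar x$ solve (P). Extend $F$ to $\mathbb R$, with value $0$ to the left of $[0,1]$ and $1$ to the right. For $(t,w)\in\mathbb R^2$ define

$$g(t,w)\equiv\big[S(t,\dot{\bar x}(t)+w)-S(t,\dot{\bar x}(t))\big]+F(t)\,w.$$

The bracket is read as $0$ for $t\notin[0,1]$, and on the null set where $S(t,\dot{\bar x}(t))$ is undefined or infinite. Then $g$ is $\mathcal L\times\mathcal B$-measurable and $g(t,0)=0$. If $h:\mathbb R\to\mathbb R$ is Lipschitz with compact support, integration by parts gives $-\int_0^1 hf\,dt=\int_{\mathbb R}F\dot h\,dt$, so

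$$\Lambda(\bar x+h)-\Lambda(\bar x)=\int_{\mathbb R} g(t,\dot h(t))\,dt. \tag{3}$$

Define the extended-real functions

$$a(t)\equiv\sup_{w>0}\frac{g(t,w)}{w},\qquad b(t)\equiv\inf_{w<0}\frac{g(t,w)}{w}.$$

They are measurable by Theorem 2, because $\{a>\alpha\}$ and $\{b<\alpha\}$ are the projections of

$$\Gamma_\alpha^{\pm}\equiv\{(t,w)\mid \pm w>0,\ g(t,w)>\alpha w\}.$$

Outside $[0,1]$ we have $a=b=F$. Condition (2) says that, for a.e. $t$, $g(t,w)\le M(t)w$ for all $w$. It is thus equivalent to

$$a(t)\le M(t)\le b(t)\quad\text{for a.e. } t\in[0,1]. \tag{4}$$

Let $Z\equiv\{t\in[0,1]\mid\bar x(t)=0\}$, a closed set. For $t\in\mathbb R$ let $z(t)\equiv\inf\,(Z\cap[t,\infty))$ be the next zero, with $\inf\emptyset=+\infty$. The candidate price is

$$m(t)\equiv\operatorname*{ess\,sup}_{s<z(t)}\ a(s). \tag{5}$$

**Lemma 1.** *For every $t\in\mathbb R$, we have $a(s)\le m(t)$ for a.e. $s<t$, and $m(t)\le b(s)$ for a.e. $s>t$.*

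**Proof of Lemma 1:** The first claim holds because $z(t)\ge t$. If the second fails, there is a real $\alpha<m(t)$ such that

$$A=\{s<z(t)\mid a(s)>\alpha\}\quad\text{and}\quad B=\{s>t\mid b(s)<\alpha\}$$

both have positive measure. Replace them by disjoint compact subsets of positive measure. (Split $A\cap B$ between them if it has positive measure, discard it otherwise, and use inner regularity.) Theorem 2, applied to $\Gamma_\alpha^+$ and $\Gamma_\alpha^-$, gives a measurable function $w$, positive on $A$ and negative on $B$, such that

$$g(s,w(s))>\alpha\, w(s)\quad\text{for all } s\in A\cup B. \tag{6}$$

Let $I=[\min B,\max A]$, which is empty if $\min B>\max A$. This compact interval lies in $(t,z(t))$, so it contains no zero of $\bar x$. Hence $\bar x\ge\varepsilon$ on $I\cap[0,1]$ for all small $\varepsilon>0$.

For one such $\varepsilon$, choose $A'\subseteq A$ and $B'\subseteq B$ on which $w$ is bounded and

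$$\int_{A'}w\,ds=\varepsilon=-\int_{B'}w\,ds.$$

To do so, intersect $A$ and $B$ with $\{|w|\le n\}$, where $n$ is so large that both keep positive measure. Take $\varepsilon$ below the integral of $|w|$ over each. Then cut each set off at a point where its running integral of $|w|$ equals $\varepsilon$.

Now put

$$h(r)\equiv\int_{(A'\cup B')\cap(-\infty,r]}w(s)\,ds.$$

This function is Lipschitz, has compact support, and is at least $-\varepsilon$ everywhere. If $r\notin I$, then $h(r)\geq 0$: either $r<\min B$ and none of $B'$ has been counted, or $r>\max A$ and all of $A'$ has been counted. So $\bar x+h$ is admissible. But (3) and (6) give

$$\Lambda(\bar x+h)-\Lambda(\bar x)=\int_{A'\cup B'}g(s,w(s))\,ds>\alpha\int_{A'\cup B'}w(s)\,ds=0,$$

which contradicts optimality. $\square$

The function $m$ is nondecreasing because $z$ is. Since $a=b=F$ outside $[0,1]$, Lemma 1 gives $m(t)=0$ for $t<0$ and $m(t)=1$ for $t>1$. The Lebesgue–Stieltjes measure $\mu$ of $m$ is therefore a probability measure.

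On each component interval of the open set $\mathbb R\setminus Z$, the function $z$ is constant, and hence so is $m$. Thus $\mu$ is carried by $Z\subseteq[0,1]$, which proves (1).

Finally, apply Lemma 1 at every rational $t$, and let $t$ approach $s$ from either side. For a.e. $s$ this gives $a(s)\le m(s^+)$ and $m(s^-)\le b(s)$. For all but countably many $s\in[0,1]$ we have $m(s^+)=m(s^-)=M(s)$. This proves (4), and hence (2).

**Sufficiency.** Let $\bar x$ be admissible and let $\mu$ satisfy (1) and (2). For any admissible $x$, write $x(s)=x(1)-\int_s^1\dot x\,dt$. By Fubini's theorem,

$$\int_{[0,1]} x\,d\mu=x(1)-\int_0^1M\dot x\,dt,\qquad \int_0^1xf\,dt=x(1)-\int_0^1F\dot x\,dt.$$

Eliminating $x(1)$ gives

$$\Lambda(x)=\int_0^1\big(S(t,\dot x(t))+(F(t)-M(t))\,\dot x(t)\big)\,dt-\int_{[0,1]}x\,d\mu.$$

By (2), the first integral is largest at $x=\bar x$. The second is non-negative, and by (1) it vanishes at $x=\bar x$. Hence $\Lambda(x)\le\Lambda(\bar x)$.

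**Smoothness of the solution.** Suppose that $y$ is single-valued and continuous. Let $\bar x$ be a solution and let $\mu$ satisfy (1) and (2). Adding the inequalities that express the optimality of $y(t,\alpha)$ and $y(t,\beta)$ gives

$$(\beta-\alpha)\big(y(t,\alpha)-y(t,\beta)\big)\ge0,$$

so $y(t,\cdot)$ is nonincreasing.

Set $u(t)=y(t,M(t))$ for $t\in(0,1]$, and $u(0)=y(0,M(0^+))$. By (2), $\bar x(t)=\bar x(0)+\int_0^tu\,ds$, so it is enough to show that $u$ is continuous. It is continuous at $0$ by construction, and left-continuous on $(0,1]$ because $M$ is. At $t\in(0,1)$ its right limit satisfies

$$u(t^+)=y(t,M(t^+))\le u(t).$$

If this inequality were strict, $t$ would be an atom of $\mu$, and (1) would give $\bar x(t)=0$. Then $t$ would be an interior minimum of $\bar x$, where the one-sided derivatives satisfy $u(t)\le0\le u(t^+)$, a contradiction. So $u$ is continuous on $[0,1]$, and $\bar x$ is continuously differentiable. $\square$

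[^1]: The upper bound serves only to make $\Lambda$ well defined. If it may depend arbitrarily on $t$, the proof applies unchanged to any $\bar x$ with $\Lambda(\bar x)$ finite. The integrand of the competing arc is then bounded below by an integrable function in Lemma 1, by (6), and bounded above by one in the sufficiency proof, by (2).

[^2]: Theorem 1 itself implies a selection result, even under the original hypotheses. Let $\Gamma\subseteq[0,1]\times[1,2]$ be measurable with closed sections, and take $f=1$ and $S(t,v)=5\cdot\mathbf 1_\Gamma(t,v)-|v|$. If $\Gamma$ has no measurable selection on any set of positive measure, then $\bar x=0$ solves (P), and (2) forces the projection of $\Gamma$ to be null.
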